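# Voting Ensembles of *k*-edge Automata: A Dichotomy for Regular Languages over Ordered Alphabets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A *k*-edge deterministic finite automaton reads an ordered alphabet through at most *k* intervals per state. A small *k* is enough when letters that play the same role are neighbours in the order. We ask whether a weighted vote of several such automata can keep *k* small when those letters are scattered. Let $K$ be a regular language over a set of labels, and let $s$ ordered letters be labelled arbitrarily. If $K$ is definable in two-variable first-order logic with regular predicates, we show that a number of edges independent of $s$ suffices. For every other $K$, some labelling forces $\Omega(s)$ edges, however many automata and states are used. When the vote is replaced by an arbitrary Boolean rule, the boundary is unchanged for star-free languages, and for group languages it is given by nilpotency.

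**Keywords:** *k*-acceptable languages, ordered alphabets, weighted voting, two-variable logic, grammatical inference

## 1. INTRODUCTION

Grammatical inference over a large alphabet needs hypotheses that do not treat every letter separately. For ordered alphabets, de la Higuera [1] proposed *k*-edge deterministic finite automata (*k*-DFAs), whose edges are labelled by intervals. Jitpattanakul and Surarerks [2] studied the resulting hierarchy of *k*-acceptable languages and its identification in the limit. Automata with interval edges have since been learned from queries [3] and from given data [4, 5].

The model is economical only when the order suits the target. If letters with different roles alternate along the alphabet, even a three-state language can need one edge per letter. A usual remedy for weak hypotheses is to let several of them vote, and teams of automata have been used in this way [6]. This raises a question that does not appear to have been studied: *for which languages can a vote of k-DFAs compensate for a badly ordered alphabet?*

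The closest earlier result is due to Kontorovich, Cortes and Mohri [7]. They proved that every piecewise testable language is a weighted vote of finitely many subsequence tests. Such a test is a 3-DFA under any order, so three edges suffice for these languages.

In this paper we answer the question for all regular languages. The number of edges stays bounded exactly for the strictly larger class FO²[Reg], and it grows linearly for every other language (Theorem 4.3). The positive half requires that different states may use different intervals: it fails for automata that discretize the alphabet once and for all (Proposition 3.2). We also settle the question for arbitrary combining rules in the star-free case and in the group case (Theorem 4.4). Algebraic classifications of this kind are known in communication complexity [8], where nilpotent groups also mark a boundary [9], and FO²[Reg] is known to govern constant-depth circuits with linearly many wires [10].

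Section 2 recalls the results that we use. Section 3 defines ensembles and gives their first properties. Section 4 proves the classifications, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Strings and Automata

Alphabets are finite, and $\lambda$ is the null string. We write $u\preceq w$ if $u$ is a (scattered) subsequence of $w$. The bracket $[E]$ is 1 if $E$ holds and 0 otherwise. The state reached from $q$ on reading $w$ is written $qw$.

Let $\Sigma$ be totally ordered. A *k-DFA* is a deterministic automaton in which each state has at most $k$ outgoing edges, labelled by disjoint intervals of $\Sigma$. Its language is *k-acceptable*. We complete it by sending letters that lie on no edge to a rejecting sink. A *cut* of a state is a pair of consecutive letters with different successors. A state has at most $2k$ cuts, and at most $k-1$ if its edges cover $\Sigma$.

A *monomial of degree $n$* is a language $B_0^*b_1B_1^*\cdots b_nB_n^*$, where the *markers* $b_i$ are letters and the $B_i$ are sets of letters. It is *unambiguous* if each of its strings has only one factorization of this form. The *$\ell$-window* at a position of a string consists of the last $\ell$ letters up to that position, padded on the left with a new symbol $\#$.

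### 2.2 Algebraic Background

A finite monoid belongs to **DA** if $(xy)^\omega x(xy)^\omega=(xy)^\omega$ for all its elements $x,y$, where $z^\omega$ is the idempotent power of $z$.

Let $K\subseteq\Gamma^*$ be regular, with syntactic morphism $\varphi$. Let $d\ge1$ be least with $\varphi(\Gamma^d)=\varphi(\Gamma^{2d})$. Then $S=\varphi(\Gamma^d)$ is the *stable semigroup* of $K$. Its *local monoids* are the sets $fSf$ with $f\in S$ idempotent.

The class FO²[Reg] consists of the languages definable by first-order sentences with two reusable variables, using letter predicates, order, successor and congruences on positions.

**Theorem 2.1** *A regular language is in* FO²[Reg] *if and only if all local monoids of its stable semigroup are in* **DA**.

**Proof:** See [11, Theorem 7] or [10]. ■

**Theorem 2.2** *A language recognized by a monoid in* **DA** *is a finite disjoint union of unambiguous monomials.*

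**Proof:** See [12] or [13]. ■

**Theorem 2.3** *Let $\psi$ be a morphism from $\Delta^+$ to a finite semigroup whose local monoids are in* **DA**. *There are $\ell$ and a morphism $\beta$ to a monoid in* **DA** *such that $\psi(w)$ is determined by the last $\ell$-window of $w$ and the image under $\beta$ of its sequence of $\ell$-windows.*

**Proof:** This is the equality **LDA** = **DA** ∗ **D** [14], read through the wreath product principle [15]. ■

The next two results are needed only in Section 4.3.

**Theorem 2.4** *For a morphism $\psi$ from $\Delta^*$ to a finite nilpotent group, there are $c,m\ge1$ such that $\psi(w)$ is determined by the numbers of occurrences in $w$, modulo $m$, of the subsequences of length at most $c$.*

**Proof:** See [16]. ■

**Theorem 2.5** *Suppose a nonidentity element of a finite primitive permutation group $G$ moves fewer than a third of the points. Then $A_m^t\le G\le S_m\wr S_t$ with $m\ge5$, in the product action on $X^t$, where $X$ is the set of subsets of $\{1,\dots,m\}$ of a fixed size.*

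**Proof:** See [17]. The proof uses the classification of finite simple groups. ■

## 3. ENSEMBLES OF *k*-EDGE AUTOMATA AND THEIR PROPERTIES

**Definition 3.1**

A *k-ensemble* is a finite list $M_1,\dots,M_t$ of *k*-DFAs, called its *members*. A language $L$ is in *k*-VOTE if, for some *k*-ensemble and real weights $\alpha_i$,
$$L=\{w: F(w)>0\},\qquad F(w)=\sum_i\alpha_i\,[M_i\text{ accepts }w].$$
We call $F$ the *score*. The language is in *k*-BOOL if it is a Boolean combination of the languages of the members.

**Remark:** A score takes finitely many values. Hence there is $\gamma>0$ with
$$F(u)-F(v)\ge\gamma\quad\text{for all }u\in L,\ v\notin L. \tag{1}$$
A constant can be added to a score by means of a one-state member. For a given ensemble, $Q$ denotes the disjoint union of the state sets of its completed members.

First, no amount of voting replaces a single extra edge.

**Proposition 3.1** *For each $k\ge1$, some $(k+1)$-acceptable language is not in k-*VOTE.

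**Proof:** Let $L$ consist of the strings over $\{1,\dots,k+1\}$ whose letters have an even sum. It is $(k+1)$-acceptable. Suppose it is in *k*-VOTE. By (1), we can shift the score so that $(-1)^{\mathrm{sum}(w)}F(w)\ge\gamma/2$ for all $w$.

Let $T_a$ be the transition matrix of $a$ on $Q$, and let $T=\frac1{k+1}\sum_a(-1)^aT_a$. The average of $(-1)^{\mathrm{sum}(w)}F(w)$ over strings of length $n$ is a fixed linear function of $T^n$.

Let $|T|$ be the matrix of absolute values. Its row sums are at most 1. At a sink, or at a state whose edges cover the alphabet, two consecutive letters cancel, so the row sum is below 1. At any other state, either the row sum is below 1 or the entry leading to the sink is nonzero. Thus all row sums of $|T|^2$ are below 1. So $T^n\to0$, a contradiction. ■

We now fix the roles that letters play and let the alphabet grow.

**Definition 3.2**

A *pattern* is a regular language $K\subseteq\Gamma^*$. A *labelling* is a map $h:\Sigma\to\Gamma$, extended to strings. Let $v_K(s)$ be the least $k\ge1$ such that $h^{-1}(K)\in k$-VOTE for every labelling of an ordered alphabet of $s$ letters. Define $b_K(s)$ in the same way from *k*-BOOL. Clearly $b_K(s)\le v_K(s)\le s$.

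**Example 3.1**

Let $\Gamma=\{a,b,c\}$ and $K_1=c^*a\Gamma^*$. This pattern is not piecewise testable. If the labels $a$ and $c$ alternate along $\Sigma$, a single automaton needs $s$ edges at its initial state. Section 4 gives $v_{K_1}(s)\le7$. It also shows that $v_K$ is bounded for $(ab)^*$ and linear for $(c^*ac^*b)^*c^*$.

Call a *k*-DFA *rigid* if there is one partition of $\Sigma$ into at most $k$ intervals such that letters of the same interval act alike at every state. Rigid members cannot achieve a constant bound for $K_1$.

**Proposition 3.2** *Let $s=2^{n+1}$ with $n\ge1$. For some labelling $h$, every vote of rigid k-DFAs for $h^{-1}(K_1)$ has $k>\log_2s$.*

**Proof:** Let $\Sigma=\{1,\dots,s\}$. Label the odd letters $c$, half of the even letters $a$, and the rest $b$. Suppose $k\le n+1$. Then the partition of each member separates at most $n$ of the pairs $\{2j-1,2j\}$.

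Among strings of odd letters, choose $z$ with $|Qz|$ least. After taking a power, $z$ acts idempotently. By minimality, $(2j-1)z$ permutes $Qz$. Put
$$x_j=(2j)\,z\,\big((2j-1)z\big)^{|Q|!-1}.$$
In a member that does not separate the $j$th pair, $x_j$ fixes every state of $Qz$. So for a permutation $\pi$, the verdict of a member on $zx_{\pi(1)}\cdots x_{\pi(2^n)}$ depends only on the relative order of at most $n$ fixed indices.

Let $t_0=a$, $\bar t_0=b$, $t_{i+1}=t_i\bar t_i$ and $\bar t_{i+1}=\bar t_it_i$. Every string of length at most $n$ occurs equally often as a subsequence of $t_n$ and of $\bar t_n$. This known fact (see [18]) follows by induction, on splitting an occurrence between the two halves.

Choose $\pi$ uniformly among the orders in which the labels of the even letters spell $t_n$. The probability that given indices appear in a given order is the number of occurrences of their label string in $t_n$, divided by the number of label-respecting placements of those indices. For at most $n$ indices, this is unchanged when $\bar t_n$ replaces $t_n$. Hence the two expected scores agree. The first random string is always in $h^{-1}(K_1)$ and the second never is, contradicting (1). ■

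## 4. THE NUMBER OF EDGES NEEDED BY AN ENSEMBLE

Fix a pattern $K$, with $\varphi$, $d$ and $S$ as in Section 2.2. Given a labelling $h$, the *value* of $w\in\Sigma^*$ is $\varphi(h(w))$.

### 4.1 Patterns That Need Linearly Many Edges

All lower bounds in this section use the same labelling. Put $R=\lfloor s/|\Gamma|\rfloor$, and assume $R\ge1$. Take $R$ disjoint intervals of $|\Gamma|$ letters, called *runs*, and let $h$ map each run bijectively onto $\Gamma$. Other letters are labelled arbitrarily.

Suppose $K\notin$ FO²[Reg]. By Theorem 2.1 there are an idempotent $f\in S$, elements $x,y\in fSf$ and $p\ge1$ such that
$$e=(xy)^p\text{ is idempotent and }exe\ne e. \tag{2}$$

**Lemma 4.1** *Let $\Sigma$ act on a finite set $\Omega$ of states, each with fewer than $R$ cuts. There are a string $u$ of value $x$ and a finite nonempty set $Z$ of strings of value $e$ with the following property. In the Markov chain on $\Omega$ that reads a uniformly random string of $Z$ at each step, every closed communicating class is aperiodic and is mapped into itself by $u$.*

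**Proof:** Choose $w_f,w_x,w_y\in\Gamma^d$ with images $f,x,y$. Consider the graph on $\Omega$ with edges $q\to qz$ for $z\in h^{-1}(w_f)$. Call a state *settled* if it lies in a terminal strongly connected component.

Strings of $h^{-1}(w_f^*)$ keep settled states settled. Treating the states one at a time, we therefore find $z_0\in h^{-1}(w_f^*)$ that sends every state to a settled one. Put
$$N=z_0\,h^{-1}\{w_f^{\,j}:0\le j\le|\Omega|\},\quad X=h^{-1}(w_x)N,\quad Y=h^{-1}(w_y)N,\quad Z=(XY)^p.$$
Strings of $X$, $Y$ and $Z$ have values $x$, $y$ and $e$ respectively, and they send all states to settled states.

We claim that each settled state $q$ is fixed by some string of $X$. Some run contains no cut of $q$, so all its letters lead to the same state. Repeating this choice $d$ times gives a state $q'$ that is reached from $q$ by a preimage of *every* string in $\Gamma^d$. Taking the string $w_f$ shows that $q'$ lies in the component of $q$. So a preimage of $w_x$ leads from $q$ to $q'$, and a string of $N$ leads back. This proves the claim, and the same argument applies to $Y$.

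Take any $u\in X$. Padding with fixing strings shows that $q\in qZ$ and $qu\in qZ$ for every settled $q$. Closed classes consist of settled states, so both assertions follow. ■

**Theorem 4.1** *If $K\notin$* FO²[Reg], *then $v_K(s)\ge\frac12\lfloor s/|\Gamma|\rfloor$.*

**Proof:** Suppose $h^{-1}(K)\in k$-VOTE with $2k<R$, and apply Lemma 4.1 to $Q$. By (2) and the definition of $\varphi$, some context distinguishes $e$ from $exe$. Since $h$ is onto, it lifts to strings $\mu,\nu\in\Sigma^*$. For independent uniform $z_i\in Z$, consider
$$\mu\,z_1\cdots z_{2n}\,\nu\qquad\text{and}\qquad\mu\,z_1\cdots z_n\,u\,z_{n+1}\cdots z_{2n}\,\nu.$$
One of these random strings is always in $h^{-1}(K)$, and the other never is.

Fix a member. With probability tending to 1, its state after $z_n$ lies in a closed class. Reading $u$ keeps it in that class. After $n$ further steps, its distribution tends to the stationary distribution of the class, with or without $u$. So the difference between the two expected scores tends to 0, contradicting (1). ■

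### 4.2 Patterns That Need Boundedly Many Edges

Call a complete DFA over an alphabet $\Delta$ *r-sparse* if at each state all but at most $r$ letters are loops. Under any order of $\Delta$ it is a $(2r+1)$-DFA.

Let $\ell^\infty$ be the Banach space of bounded functions $\Delta^*\to\mathbb C$ with the supremum norm. Let $\mathcal V_r$ be the closed linear span of the indicators of languages accepted by $r$-sparse automata. Each function $w\mapsto[u\preceq w]$ lies in $\mathcal V_1$.

#### 4.2.1 Testing the absence of a set of letters

Let $C\subseteq\Delta$ have $m\ge1$ letters. A vote that detects a letter of $C$ is easy to find. To combine such tests, however, we need a score that is uniformly close to the indicator.

For $\tau\in\mathbb C$, let $G_\tau$ be the $C\times C$ matrix with 1 on the diagonal and $\tau$ elsewhere, and let $g_c$ be its columns. The *$\tau$-process* holds a vector $\rho\in\mathbb C^C$. On reading $c\in C$, it takes the *step* $\delta=\rho_c$ and replaces $\rho$ by $\rho-\delta g_c$. It ignores other letters. This is the Gauss–Seidel iteration, with the input string choosing the coordinates.

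For $0\le\tau<1$ the matrix $G_\tau$ is positive definite. We use the inner product with $\|\rho\|^2=\rho^*G_\tau^{-1}\rho$. Then $\|g_c\|=1$ and $\langle\rho,g_c\rangle=\rho_c$. So each step is an orthogonal projection, and it lowers $\|\rho\|^2$ by $|\delta|^2$.

The next bound is a known property of products of projections (see [19]). We include a proof.

**Lemma 4.2** *For $0\le\tau<1$ there is a constant $\kappa$ such that $\sum|\delta|\le\kappa\|\rho\|$ for every initial vector $\rho$ and every input string.*

**Proof:** Since $\sum|\delta|^2\le\|\rho\|^2$, it suffices to show, by induction on $D\subseteq C$, that
$$\sum|\delta|\le\kappa_D\Big(\sum|\delta|^2\Big)^{1/2}$$
for all initial vectors and all inputs in $D^*$. The case $D=\varnothing$ is trivial.

Split the input as $w_1\cdots w_nw_{n+1}$. For $j\le n$, the piece $w_j$ is the shortest prefix of the remaining input that contains all of $D$, and $w_{n+1}$ misses a letter of $D$. Let $a_j=\sum|\delta|$ and $e_j=(\sum|\delta|^2)^{1/2}$, with sums over piece $j$. Each piece is a string over a proper subset of $D$ followed by at most one letter. By induction, $a_j\le\kappa'e_j$ for a constant $\kappa'$. This settles the case $n=0$.

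Let $\pi_j$ be the norm of the projection of the current vector onto $\mathrm{span}\{g_c:c\in D\}$ at the start of piece $j$. Then $e_j\le\pi_j$, and $\pi_{j+1}^2=\pi_j^2-e_j^2$ for $j\le n$.

During a piece with $j\le n$, each coordinate $c\in D$ becomes zero at some moment. A step changes any coordinate by at most $|\delta|$. Thus $|\rho_c|\le a_j$ at the start of the piece. Since $\max_{c\in D}|\langle\cdot,g_c\rangle|$ is a norm on the span, we get $\pi_j\le\kappa''e_j$ for a constant $\kappa''\ge1$.

Therefore $\pi_{j+1}\le\theta\pi_j$, where $\theta=(1-\kappa''^{-2})^{1/2}<1$. It follows that
$$\sum_ja_j\le\frac{\kappa'\pi_1}{1-\theta}\le\frac{\kappa'\kappa''}{1-\theta}\,e_1,$$
which completes the induction. ■

**Lemma 4.3** *For every $B\subseteq\Delta$, the indicator of $B^*$ lies in $\mathcal V_1$.*

**Proof:** Let $C=\Delta\setminus B$, which we may assume nonempty. Call a string over $C$ *reduced* if no two adjacent letters are equal. Define
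$$F_\tau(w)=\sum_{u\ne\lambda\text{ reduced}}(-\tau)^{|u|-1}[u\preceq w].$$
For fixed $w$ this is a polynomial in $\tau$. For $|\tau|<1/m$ the series converges in $\ell^\infty$, so $F_\tau\in\mathcal V_1$.

*Step 1: $F_\tau(w)$ is the sum of the steps of the $\tau$-process started at the all-ones vector $\mathbf 1$.*

Let $\rho_c(w)$ be the sum of $(-\tau)^{|u|}$ over all $u$ such that $uc$ is reduced, $u\preceq w$ and $uc\not\preceq w$. Then $\rho(\lambda)=\mathbf 1$.

Appending $c$ to $w$ creates exactly these strings $uc$ as new reduced subsequences. So $F_\tau$ increases by $\rho_c(w)$, and $\rho_c$ becomes 0. For $c'\ne c$, the old terms of $\rho_{c'}$ remain, and the new subsequences add $-\tau\rho_c(w)$. This is the update rule of the process.

*Step 2: each $\tau_0\in[0,1)$ is the centre of a complex disc on which $F_\tau(w)$ is bounded uniformly in $\tau$ and $w$.*

Use the norm and the constant $\kappa$ of Lemma 4.2 for $\tau_0$. Let $j_c$ be the vector $\mathbf 1$ with coordinate $c$ set to 0, and let $J=1+\max_c\|j_c\|$. An update of the $\tau$-process is an update of the $\tau_0$-process, followed by the addition of $-(\tau-\tau_0)\delta j_c$.

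By linearity, the $\tau$-process is a sum of $\tau_0$-processes, one started from $\mathbf 1$ and one from each added vector. Hence the finite sum $A=\sum|\delta|$ of the $\tau$-process satisfies
$$A\le\kappa\|\mathbf 1\|+\kappa J|\tau-\tau_0|A.$$
For $|\tau-\tau_0|<1/(2\kappa J)$ this gives $|F_\tau(w)|\le A\le2\kappa\|\mathbf 1\|$.

*Step 3: $F_\tau\in\mathcal V_1$ for all $\tau\in[0,1)$.*

The union $U$ of these discs is open and connected. On $U$, the map $\tau\mapsto F_\tau\in\ell^\infty$ is locally bounded and has polynomial coordinates. By Cauchy's estimates it is holomorphic. Its image in the Banach space $\ell^\infty/\mathcal V_1$ vanishes near 0, and hence on all of $U$. (Complex analysis is used to extrapolate in a parameter in a similar spirit in population recovery [20].)

*Step 4: the limit $\tau\to1$.*

If $w\in B^*$, then $F_\tau(w)=0$. Otherwise, let $\rho$ be the final vector and put
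$$\eta=\|\mathbf 1\|^2=\frac m{1+(m-1)\tau}.$$
The first step equals 1, so $\|\rho\|^2\le\eta-1$. Since $\langle g_c,\mathbf 1\rangle=1$ for all $c$, Step 1 gives $F_\tau(w)=\langle\mathbf 1-\rho,\mathbf 1\rangle$. By the Cauchy–Schwarz inequality,
$$|F_\tau(w)-\eta|\le\sqrt{\eta(\eta-1)}.$$
As $\tau\to1$ we have $\eta\to1$. So $1-F_\tau$ converges uniformly to the indicator of $B^*$. ■

#### 4.2.2 Unambiguous monomials

We use the standard splitting of a monomial at the first or last occurrence of a letter [13]. Put $r(0)=1$, and $r(n)=4n-1$ for $n\ge1$.

**Lemma 4.4** *Over any alphabet, the indicator of an unambiguous monomial of degree $n$ lies in $\mathcal V_{r(n)}$.*

**Proof:** Fix a letter $b$. For functions $F,F'$, define $F\triangleleft F'$ to be $F(u)F'(v)$ on $ubv$, where the displayed $b$ is the first one. Define $F\triangleright F'$ likewise with the last $b$. Both are 0 on strings without $b$.

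We claim that both operations map $\mathcal V_r\times\mathcal V_{r'}$ into $\mathcal V_{r+r'+1}$. They are bilinear and bounded, so it suffices to treat an $r$-sparse automaton $A$ and an $r'$-sparse automaton $A'$.

- For $\triangleleft$, run $A$ until the first $b$. Then start $A'$ if $A$ was accepting, and enter a sink otherwise.
- For $\triangleright$, run $A$ and $A'$ together. At each $b$, record whether $A$ was accepting just before it, and restart $A'$. Accept if the record is positive and $A'$ accepts.

In both automata at most $r+r'+1$ letters move any state. This proves the claim.

We now use induction on $n$. Lemma 4.3 is the case $n=0$. Let $P=B_0^*b_1\cdots b_nB_n^*$ be unambiguous, with $n\ge1$. Some marker $b$ lies outside $B_0\cap B_n$, since otherwise $(b_1\cdots b_n)^2$ has two factorizations.

Suppose $b\notin B_0$. Let $i$ be least with $b_i=b$, and put $E_j=B_j\setminus\{b\}$. According to where the first $b$ falls, $P$ is the disjoint union of
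$$(E_0^*b_1\cdots b_{i-1}E_{i-1}^*)\;b\;(B_i^*\cdots b_nB_n^*)$$
and of the languages
$$(E_0^*b_1\cdots b_jE_j^*)\;b\;(B_j^*b_{j+1}\cdots b_nB_n^*),\qquad 1\le j<i,\ b\in B_j.$$
Each bracket is an unambiguous monomial, because two factorizations in it would extend to two in $P$. The pairs of degrees are $(i-1,n-i)$ and $(j,n-j)$. For each such pair $(n',n'')$, both entries are below $n$ and $r(n')+r(n'')+1\le4n-1$. The left brackets avoid $b$, so the claim for $\triangleleft$ applies.

If $b\notin B_n$, use the mirror decomposition and $\triangleright$. ■

For any labelling $h$, the preimage of an unambiguous monomial is a disjoint union of unambiguous monomials of the same degree, one for each choice of preimages of the markers. Thus $v_K(s)\le8n-1$ whenever $K$ is a finite disjoint union of unambiguous monomials of degree at most $n$, where $n\ge1$. This gives the bound for $K_1$ in Example 3.1.

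#### 4.2.3 Reading windows with few edges

Fix $\ell\ge1$ and let $\Delta=\mathbb Z_d\times(\Sigma\cup\{\#\})^\ell$. For $w\in\Sigma^*$, let $\sigma(w)\in\Delta^*$ list, for each position, its residue modulo $d$ and its $\ell$-window.

**Lemma 4.5** *If $A$ is an $r$-sparse automaton over $\Delta$, then $\{w:A\text{ accepts }\sigma(w)\}$ is $(2r\ell+1)$-acceptable.*

**Proof:** For a state $q$, let $W_q\subseteq\Delta$ be the set of symbols that move $q$. Let $\Sigma_q$ be the set of letters of $\Sigma$ occurring in them, so that $|\Sigma_q|\le r\ell$. To *mask for $q$* is to replace every letter of $\Sigma\setminus\Sigma_q$ by a blank.

The new automaton stores $q$, the residue, and the current window masked for $q$. It accepts when $q$ does. On reading a letter, it advances the residue and shifts the masked letter into the window.

The true new symbol of $\Delta$ is in $W_q$ if and only if the masked one is. In that case no blank is present, so the whole window is known. The automaton can then compute the next state $q'$ and mask the window for $q'$. Otherwise it keeps $q$ and the masked window.

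All letters outside $\Sigma_q$ have the same successor, so $2r\ell+1$ intervals suffice. ■

**Theorem 4.2** *If $K\in$* FO²[Reg], *there is $k$, depending only on $K$, with the following property. For every ordered alphabet, labelling $h$ and $\varepsilon>0$, some k-ensemble has a score $F$ with $|F(w)-[h(w)\in K]|<\varepsilon$ for all $w$.*

**Proof:** Cut strings over $\Gamma$ into blocks of length $d$. By Theorem 2.1, we can apply Theorem 2.3 to $\varphi:(\Gamma^d)^+\to S$. Let $\ell_0$ be the resulting window length, put $\ell=(\ell_0+1)d$, and define $\sigma$ over $\Gamma$ as above.

The entries of $\sigma(w)$ with residue 0 determine the windows of the block sequence. The last entry determines the last such window and the incomplete final block. The monoid that records the last letter is in **DA**, and **DA** is closed under direct products. Hence $K=\sigma^{-1}(K')$ for a language $K'$ recognized by a monoid in **DA**. By Theorem 2.2, $K'$ is a finite disjoint union of unambiguous monomials, say of degree at most $n$.

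A labelling $h$ induces a letter-to-letter map $\hat h$ on window symbols, with $\sigma(h(w))=\hat h(\sigma(w))$. By Lemma 4.4 and the observation after it, the indicator of $\hat h^{-1}(K')$ lies in $\mathcal V_{r(n)}$. Approximate it within $\varepsilon$ by a finite linear combination of indicators of $r(n)$-sparse automata, and take real parts. Lemma 4.5 gives the required ensemble, with $k=2r(n)\ell+1$. ■

**Theorem 4.3** *For every regular pattern $K$,*
$$v_K(s)=\begin{cases}O(1)&\text{if }K\in\mathrm{FO}^2[\mathrm{Reg}],\\ \Theta(s)&\text{otherwise.}\end{cases}$$
*It is decidable which case holds.*

**Proof:** In the first case, use Theorem 4.2 with $\varepsilon=1/2$ and subtract $1/2$ from the score. In the second, use Theorem 4.1 and $v_K(s)\le s$. The condition of Theorem 2.1 can be checked in the finite semigroup $S$. ■

### 4.3 Arbitrary Combining Rules

An arbitrary rule can be stronger than a vote. For instance, it can add the parities of individual letters modulo 2. To bound what such a rule gains, we need a lemma on permutation groups.

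**Lemma 4.6** *Let $P$ be a finite permutation group, and let $\xi$ be a random element of $P$ that moves each point with probability at most $\varepsilon<1/6$. For every abelian chief factor $V$ of $P$, some possible value of $\xi$ fixes a nonzero vector of $V$.*

**Proof:** We first show that, in a primitive group $G$, an element $g\ne1$ moving fewer than a third of the points centralizes every abelian chief factor. Apply Theorem 2.5. An element that permutes the coordinates of $X^t$ nontrivially fixes at most a fraction $1/|X|\le1/5$ of the points. So $g\in G\cap S_m^t$, whose image in $G/A_m^t$ is a normal 2-subgroup. Every abelian chief factor of $G$ is $G$-isomorphic to a chief factor of $G/A_m^t$, and a normal 2-subgroup centralizes all chief factors. This proves the assertion.

Take a maximal chain of $P$-invariant partitions, from the partition into orbits down to the partition into points. The kernels of the actions on these partitions form a normal series of $P$. By the Jordan–Hölder theorem, $V$ is $P$-isomorphic to a chief factor within one factor $N$ of this series.

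At the corresponding step of the chain, the blocks $D$ that are split form one $P$-orbit. The stabilizer of each $D$ induces a primitive group $G_D$ on its sub-blocks, and $N$ embeds $P$-equivariantly in $\prod_DG_D$.

Choose a chief series of one $G_D$ and transport it to the others by $P$. Intersect $N$ with the resulting series of the product. This shows that $V$ is a chief factor within a $P$-invariant subgroup of $\prod_DW_D$, where the $W_D$ are corresponding chief factors of the $G_D$.

That subgroup projects onto each $W_D$, because its projections are nontrivial and $G_D$-invariant. If the $W_D$ were nonabelian, it would be a subdirect product of nonabelian simple groups and would have no abelian composition factor. Hence the $W_D$ are abelian, and $V$ is a subquotient of the $P$-module $W=\bigoplus_DW_D$.

Say that $g\in P$ *disturbs* $D$ unless it stabilizes $D$ and centralizes $W_D$. The sub-blocks of $D$ have equal size. By the first paragraph, an element that disturbs $D$ therefore moves at least a third of its points. So $\xi$ disturbs $D$ with probability at most $3\varepsilon$.

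For $v\in W_D$, the vector $v(\xi-1)$ is zero if $D$ is undisturbed, and it has at most two nonzero components otherwise. Thus applying an independent copy of $\xi-1$ multiplies the expected number of nonzero components of a vector by at most $6\varepsilon<1$. Since $W$ is finite, some product $(\xi_1-1)\cdots(\xi_n-1)$ of possible values annihilates $W$, and hence $V$. One of its factors is not injective on $V$. ■

**Theorem 4.4** *Let $K$ be a regular pattern with stable semigroup $S$.*

1. *Suppose $S$ has only trivial subgroups, as it does when $K$ is star-free. Then $b_K(s)=O(1)$ if $K\in$* FO²[Reg], *and $b_K(s)=\Theta(s)$ otherwise.*
2. *If $S$ is a nilpotent group, then $b_K(s)=O(1)$. If $S$ contains a non-nilpotent group, then $b_K(s)=\Theta(s)$.*

**Proof:** For the lower bounds we use the labelling of Section 4.1, and suppose that $h^{-1}(K)\in k$-BOOL. Strings that act alike on $Q$ are then interchangeable in every context. Since $h$ is onto, they have the same value.

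*Part 1.* The upper bound follows from Theorem 4.3. Suppose $K\notin$ FO²[Reg] and $4k<R$. Apply Lemma 4.1 to $Q\times Q$, whose states have at most $4k$ cuts. Treating the pairs one at a time, we find $t\in Z^+$ that sends every pair into a closed class. After taking a power, $t$ acts idempotently on $Q$.

A pair of distinct states of $Qt$ is fixed by $t$, so it lies in a closed class. This class misses the diagonal, because the diagonal cannot be left. Both $u$ and $t$ preserve the class. Hence $ut$ permutes $Qt$, and $t(ut)^n$ acts like $t$ for $n=|Q|!$.

Comparing values gives $(exe)^n=e$. So $exe$ generates a group with identity $e$. That group is trivial, which contradicts (2). Thus $b_K(s)\ge R/4$.

*Part 2, upper bound.* Apply Theorem 2.4 to the alphabet $\Gamma^d$ of blocks. Each subsequence count that it uses is a sum of counts of sequences of at most $c$ specific blocks from $\Sigma^d$. One such count modulo $m$ is computed from $\sigma(w)$, with $\ell=d$, by storing the counts of all prefixes of the sequence. This automaton is $c$-sparse, so Lemma 4.5 gives a $(2cd+1)$-DFA.

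The incomplete last block is determined by $|w|\bmod d$ and by tests of the form "the $j$th letter from the end is $a$". These are 3-acceptable. So $b_K(s)\le2cd+1$.

*Part 2, lower bound.* By Frobenius' normal complement theorem, a non-nilpotent group has, for some prime $q$, a $q$-subgroup $A$ and an element $x$ of order prime to $q$ that normalizes $A$ without centralizing it. By coprimality, $x$ acts nontrivially on the Frattini quotient of $A$. By Maschke's theorem, $H=A\langle x\rangle\subseteq S$ then has an abelian chief factor $V$ on which $x$ fixes no nonzero vector.

Let $T$ be the semigroup of transformations of $Q$ induced by strings with value in $H$. Let $t$ be an idempotent in its minimal ideal. Then $P=tTt$ is a permutation group on $Qt$, and taking values maps $P$ onto $H$. So $V$ is also a chief factor of $P$.

Choose strings in $\Gamma^d$ whose images are $x$ and the identity of $H$. Pick $d$ runs independently and uniformly. Let $w$ and $w'$ be the preimages of these two strings whose $j$th letters lie in the $j$th run picked. The element
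$$\xi=(twt)(tw't)^{-1}\in P$$
always has value $x$, so it fixes no nonzero vector of $V$.

Starting from any state of $Qt$, the strings $w$ and $w'$ follow the same path unless some picked run contains a cut of the current state. So $\xi$ moves each point with probability at most $2kd/R$. Lemma 4.6 forces $2kd/R\ge1/6$. Thus $b_K(s)\ge R/(12d)$. ■

## 5. CONCLUSION

A weighted vote of *k*-DFAs can compensate for an arbitrary order of the alphabet, with $k$ bounded, exactly for the patterns in FO²[Reg]. For all other regular patterns it saves at most a constant factor over one edge per letter. An arbitrary combining rule does not move this boundary for star-free patterns. Among group patterns, it achieves a bounded $k$ exactly when the stable group is nilpotent.

These results concern the number of edges per state. The ensembles of Theorem 4.2 grow with the alphabet, and we give no useful bound on their size or weights. We also leave open whether one value of $k$ serves all of FO²[Reg], and how $b_K$ behaves for the patterns not covered by Theorems 4.3 and 4.4.
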